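\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\rmd}{\mathrm d}
\newcommand{\law}{\mathcal L}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\unif}{\mathsf u}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Bet}{Beta}

\title{Diffusion Models Beyond the Largest Observation:\\ Minimax Sampling of Heavy-Tailed Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

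\begin{document}
\maketitle

\begin{abstract}
Generative models are often fitted to heavy-tailed data in order to simulate extremes, including events larger than any that were observed. Global error bounds carry no information about such events. We determine, up to logarithmic factors, how many observations are needed to sample the extremes of a regularly varying vector in $\R^d$, and we show that a diffusion model attains this limit. The model uses a different threshold at each noise level: high noise is learned from a few of the largest observations, and low noise from many more. Suppose that the law beyond a threshold of exceedance probability $q$ is within $O(q^\zeta)$ of its limit in total variation. Then $\eps^{-d}+\eps^{-2-1/\zeta}$ observations suffice to sample the rescaled law beyond any threshold, however remote, to Wasserstein accuracy $\eps$. No density, moment condition or tuning is required. For $d\ge 2+1/\zeta$ this is the cost of learning a compactly supported distribution. For smooth densities we find the corresponding minimax rate in total variation, together with relative error bounds for events in the far tail. We also prove that learning the directions of extremes from the exceedances of a single threshold, as peaks-over-threshold methods do, is polynomially suboptimal even if an oracle selects the threshold. Such methods pay the product of a dimension cost and an extrapolation cost, whereas the minimax price is a sum.
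\end{abstract}

\tableofcontents

\section{Introduction}

Score-based diffusion models generate data by learning to reverse a noising process~\cite{ho,song}. For targets with bounded support or light tails, they are known to attain minimax rates~\cite{oko,zhang,dou}. Yu and Yu~\cite{yu} studied the heavy-tailed case. For densities bounded by a multiple of $(1+\|x\|)^{-d-\alpha}$, they obtained the rate $n^{-\alpha/(d+\alpha)}$ for score estimation at a fixed noise level, and a total variation bound that also deteriorates as the tail becomes heavier. They asked for a principled remedy and named data-dependent noise schedules as a candidate.

In applications, heavy tails matter mainly through the extremes. One wants to simulate a loss or a storm given that it exceeds a level which the record may never have reached. A total variation error $\delta$ does not control the conditional law of an event of probability below $\delta$. An upper bound on the density cannot support a stronger conclusion, because it allows the density to vanish outside the range of the data.

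The standard assumption that permits extrapolation is regular variation~\cite{resnick}. Given $\|X\|>r$, the ratio $\|X\|/r$ is then asymptotically Pareto and independent of the direction $X/\|X\|$, whose limit law $H$ is called the \emph{angular measure}. The standard method is peaks over threshold: keep the $k$ largest observations and fit $H$ to their directions. The fit may be the empirical measure~\cite{einmahl,clemencon} or a deep generative model~\cite{lhaut}. If the bias is of order $(k/n)^\zeta$, accuracy $\eps$ allows only a fraction $\eps^{1/\zeta}$ of the data to be kept, and this fraction must then overcome the curse of dimensionality. This leads to two questions.
\begin{center}
\textit{1) How many observations are needed to sample a heavy-tailed law\\ conditionally on an arbitrarily rare exceedance?}
\end{center}
\begin{center}
\textit{2) Can a diffusion model reach this limit, and can peaks over threshold?}
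\end{center}
We answer both up to logarithmic factors. Our model adds noise in proportion to the size of each observation, and it lets the threshold depend on the noise level. The contributions are as follows.
\begin{itemize}
\item We prove an oracle inequality for a tuning-free diffusion sampler (Theorem~\ref{thm:oracle}). It gives Wasserstein rates for the angular measure and for the law beyond every threshold (Theorem~\ref{thm:rate}), and these rates are minimax (Theorem~\ref{thm:lower}). The upper bounds extend to trained scores (Proposition~\ref{prop:trained}) and, for the angular measure, to unknown margins (Theorem~\ref{thm:rank}).
\item For densities with angular smoothness $\beta>0$, the minimax rate in total variation is $n^{-\beta/(2\beta+d-1)}+n^{-\zeta/(2\zeta+1)}$ (Theorems~\ref{thm:tv}--\ref{thm:lower}). The same rate controls the relative error on all events in the far tail, out to any radius polynomial in $n$.
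\item Every single-threshold method is slower by a power of $n$ (Theorem~\ref{thm:pot}). This holds whatever is fitted to the directions and however the threshold is chosen.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Loss and class & Direct draws from $H$ & Single threshold & Minimax\\
\midrule
$W_1$, no smoothness & $\eps^{-D}$ & $\ge\eps^{-D}\cdot\eps^{-1/\zeta}$ & $\eps^{-D}+\eps^{-2-1/\zeta}$\\
$\TV$, smoothness $\beta$ & $\eps^{-2-D/\beta}$ & $\ge\eps^{-2-D/\beta}\cdot\eps^{-1/\zeta}$ & $\eps^{-2-D/\beta}+\eps^{-2-1/\zeta}$\\
\bottomrule
\end{tabular}
\caption{Observations needed to learn $H$ to accuracy $\eps$, up to logarithms, with $D=d-1$. The first row takes $D\ge2$ and $\kappa=0$ in Assumption~\ref{asm:rough}.}
\end{table}

The term $\eps^{-2-1/\zeta}$ is the classical cost of estimating a single tail index~\cite{hall}. Thus the whole dependence structure of the extremes costs no more than one tail index plus an ordinary distribution on the sphere. When the second cost dominates, $n$ raw observations give the same rate as $n$ exact draws from $H$.

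\subsection{More Related Work}

\textbf{Heavy-Tailed Diffusion Models.}
Liu~\cite{liu} gives sharp rates for Gaussian mixture scores under moment constraints. Other work changes the noise~\cite{yoon,pandey}, examines whether this helps~\cite{cherkaoui}, analyzes the stable dynamics~\cite{hammani}, changes the initialization~\cite{fassina}, or repairs the radial tail after training~\cite{repair}. We know of no earlier finite-sample minimax guarantee for a diffusion model conditioned on an event beyond the range of its data.

\medskip\noindent\textbf{Statistics of Extremes.}
Minimax and adaptive rates for the tail index are in~\cite{hall,carpentier,thomas}. Finite-sample bounds for the empirical angular measure at one threshold are in~\cite{clemencon}. For linear factor models, Zhang et al.~\cite{factor} obtain Wasserstein minimax rates and improve on peaks over threshold by using the factor structure. Our classes are nonparametric. Bias correction~\cite{fougeres} also combines thresholds, in order to cancel a bias of known homogeneous form. We assume only a bound on the size of the bias.

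\medskip\noindent\textbf{Sources of the Techniques.}
Weighting the error at each noise level by the noise scale is due to Oko et al.~\cite{oko}. Daras et al.~\cite{daras} train on different data at different noise levels. Our rule for choosing thresholds is that of Goldenshluger and Lepski~\cite{gl}. Estimating fine details from plentiful biased data is in the spirit of multilevel Monte Carlo~\cite{giles} and of estimation under mixed smoothness~\cite{neumann}. The closest rates we know are those of Tang, Lin and Yang~\cite{tang} for conditional diffusion models, which also have two terms in Wasserstein distance. They concern smooth conditional densities, with the risk averaged over the covariate.

\medskip\noindent\textbf{Notation.}
The norm $\|\cdot\|$ is Euclidean, $\unif$ is the uniform probability on $\Sph$, and $\varphi_t$ is the density of $\mathcal N(0,tI)$. For $\kappa\in[0,1]$ let $\T_\kappa(\mu,\nu)=\inf\E\|Z-Z'\|^\kappa$, the infimum being over couplings, with $0^0=0$. Thus $\T_0=\TV$ and $\T_1=W_1$. Put $\TV_\sigma(\mu,\nu)=\TV(\mu*\varphi_{\sigma^2},\nu*\varphi_{\sigma^2})$. Pinsker's inequality gives $\TV_\sigma(\delta_z,\delta_{z'})\le\min\{1,\|z-z'\|/(2\sigma)\}$, and hence
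\begin{equation}\label{eq:smoothTV}
\TV_\sigma(\mu,\nu)\le\sigma^{-\kappa}\T_\kappa(\mu,\nu).
\end{equation}
The space $C^\beta$ is the H\"older space with $\lceil\beta\rceil-1$ derivatives. Constants in $\lesssim$ may depend on $d$ and on the parameters of the assumptions. Throughout, $d\ge2$ and $n$ is sufficiently large.

\section{Preliminaries}

\subsection{Score-Based Diffusion Models}

For a probability measure $\nu$ on $\R^m$, the forward process is $Z+B_t$, where $Z\sim\nu$ and $B$ is a Brownian motion. Its density is $p^\nu_t=\nu*\varphi_t$. Given a score estimate $\hat s$, samples are drawn from
\begin{equation}\label{eq:sde}
\rmd\bar Y_u=\hat s_{T-u}(\bar Y_u)\,\rmd u+\rmd W_u,\qquad \bar Y_0\sim\mathcal N(0,TI).
\end{equation}
Set $T=t_{-1}=n^2$, $J=\lceil\log_2n\rceil$, $\sigma_j=2^{-j}$ and $t_j=\sigma_j^2$ for $0\le j\le J$. We give each block of noise levels its own training measure $\nu_j$:
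\begin{equation}\label{eq:score}
\hat s_t=\nabla\log p_t^{\nu_j}\qquad\text{for }t\in(t_j,t_{j-1}].
\end{equation}
We keep $\nu_J$ on $(0,t_J]$. This $\hat s_t$ is the unconstrained minimizer of the denoising loss $\E\|s(Z+B_t)+B_t/t\|^2$ with $Z\sim\nu_j$.

Let $Q_j^\nu(y,\cdot)$ be the law of $Z+B_{t_j}$ given $Z+B_{t_{j-1}}=y$, for $Z\sim\nu$. By time reversal, $Q_j^{\nu_j}$ is the transition of~\eqref{eq:sde} across block $j$. The SDE can therefore be simulated exactly in $J+1$ steps. Start from $Y_{-1}=nG_{-1}$. For $j=0,\dots,J$, draw $Z_j$ from the measure proportional to $\varphi_{t_{j-1}}(Y_{j-1}-z)\nu_j(\rmd z)$, and put
\begin{equation}\label{eq:chain}
Y_j=Z_j+\frac{t_j}{t_{j-1}}(Y_{j-1}-Z_j)+\sqrt{t_j\Big(1-\frac{t_j}{t_{j-1}}\Big)}\;G_j .
\end{equation}
Here the $G_j$ are independent standard Gaussian vectors. The output $Z_J$ has the law of $\bar Y_T$.

\subsection{Modeling Setting and Tail Conditions}

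We observe $n$ independent copies of $X\in\R^d$. Write $R=\|X\|$, $\Theta=X/\|X\|$ and $q(r)=\P(R>r)$. We always assume that $R$ is unbounded and has no atoms. The target at threshold $r$ is
\[
\mu_r=\law\big((r/R,\Theta)\mid R>r\big),
\]
a measure on $[0,1]\times\Sph\subset\R^{d+1}$, with second marginal $H_r$. A draw $(v,\theta)$ from $\mu_r$ gives a draw $r\theta/v$ of $X$ given $R>r$. Both errors and noise in these coordinates are relative to the size of $X$. Regular variation with index $\alpha>0$ means that $\mu_r$ converges weakly to $\mu_\infty=\Bet(\alpha,1)\otimes H$. We quantify this convergence in two ways.

\begin{assumption}[Second-Order Tail Condition]\label{asm:rough}
For some $\kappa\in[0,1]$, $\zeta,A>0$ and $D\ge0$,
\[
\T_\kappa(\mu_r,\mu_\infty)\le A\,q(r)^\zeta\qquad\text{for all }r>0,
\]
and for every $\sigma\in(0,1]$ the support of $\Theta$ is covered by $A\sigma^{-D}$ balls of radius $\sigma$.
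\end{assumption}

The covering condition always holds with $D=d-1$ and large $A$. No density is needed, and $\alpha$ may be arbitrarily small. The case $\kappa=0$ is convergence in total variation. Positive $\kappa$ allows $H$ to be singular with respect to every $H_r$.

\begin{assumption}[Smooth Polynomial Tail]\label{asm:smooth}
We have $R\ge1$, and the density of $(R,\Theta)$ with respect to $\rmd\rho\otimes\unif$ is
\[
\lambda\alpha\rho^{-\alpha-1}\big(h(\theta)+e_\rho(\theta)\big),\qquad \|e_\rho\|_{C^\beta}\le A\rho^{-\alpha\zeta}.
\]
Here $\alpha,\beta,\zeta>0$, $\lambda\in[1/A,A]$, and $h=\rmd H/\rmd\unif$ satisfies $h\ge1/A$ and $\|h\|_{C^\beta}\le A$.
\end{assumption}

This is a multivariate form of the class of Hall and Welsh~\cite{hall}. It implies Assumption~\ref{asm:rough} with $\kappa=0$ and $D=d-1$; see~\eqref{eq:hall}. The condition $R\ge1$ amounts to discarding a central ball. After doing so, a Student $t$ law with $\alpha$ degrees of freedom and any location and scatter satisfies the assumption with $\zeta=1/\alpha$ and every $\beta$. Indeed, if $p$ is its density, then $\rho^{d+\alpha}p(\rho\theta)$ is positive and smooth in $(1/\rho,\theta)\in[0,1]\times\Sph$.

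\subsection{Kernel Score Estimation with Noise-Dependent Thresholds}\label{sec:estimator}

\paragraph{Candidate training sets.}
Fix a target threshold $r\in(0,\infty]$. Order the radii as $R_{(1)}>\dots>R_{(n)}$, and let $\K$ be the set of integers in $[\log^2n,n/2]$. For $k\in\K$ put $\tau_k=\min\{r,R_{(k+1)}\}$. Let $z_1,\dots,z_{N_k}$ be the points $(\tau_k/R_i,\Theta_i)$ with $R_i>\tau_k$, so that $N_k\ge k$, and let $\hat\mu^{(k)}$ be their empirical measure. Its error margin at noise level $t_j$ is
\begin{equation}\label{eq:V}
V_{j,k}=\hat v_{j,k}+\sqrt{\frac{6\log n}{N_k}},\qquad
\hat v_{j,k}=\frac1{N_k}\int\Big(\sum_{i=1}^{N_k}\varphi_{t_j}(y-z_i)^2\Big)^{1/2}\rmd y .
\end{equation}

\paragraph{Selection.}
Given finitely many ordered candidates $x_k$, a distance $\varrho$ and margins $V_k\ge0$, select
\begin{equation}\label{eq:select}
\hat k\in\operatorname*{argmin}_k\,(\Gamma_k+V_k),\qquad \Gamma_k=\max_{l\le k}\big(\varrho(x_k,x_l)-V_k-V_l\big)_+ .
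\end{equation}
Let $\hat k_j$ be the result for $x_k=\hat\mu^{(k)}$, $\varrho=\TV_{\sigma_j}$ and $V_k=V_{j,k}$. The training measures are
\begin{equation}\label{eq:nu}
\nu_j=\Big(1-\frac1n\Big)\hat\mu^{(\hat k_j)}+\frac1{n(J+1)}\sum_{l=0}^J\hat\mu^{(\hat k_l)} .
\end{equation}
The second term gives them a common support, on which every atom has mass at least $n^{-3}$. We write $\hat\mu_r$ for the law of the output $Z_J$ given the data. The \emph{angular sampler} is the same construction with $r=\infty$ and the first coordinate dropped. Its candidates are denoted by $\hat H^{(k)}$ and its output law by $\hat H$. Neither sampler uses $\alpha,\zeta,\kappa,D$ or $A$.

\section{Main Results: Convergence Analysis}

We begin with targets that need not have a density and then turn to smooth ones. Section~\ref{sec:sketch} explains the argument, and the appendix contains the proofs.

\subsection{General Tails}

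Let $N(\sigma)$ be the number of balls of radius $\sigma$ needed to cover $[0,1]\times\operatorname{supp}\Theta$. The threshold bias that remains visible at noise scale $\sigma$ is
\[
b_\sigma(u)=\sup\{\TV_\sigma(\mu_\tau,\mu_r):\ \tau\le r,\ q(\tau)\le u\},\qquad\sup\emptyset=0 .
\]

\begin{theorem}\label{thm:oracle}
There is an absolute constant $C$ such that, for every law of $X$ and every $r<\infty$, and also for $r=\infty$ if $X$ is regularly varying,
\[
\E\,W_1(\hat\mu_r,\mu_r)\le C\sqrt{d+\log n}\,\Bigg[\frac1n+\sum_{j=0}^J\sigma_j\min\bigg\{1,\ \min_{k\in\K}\bigg(b_{\sigma_j}\Big(\frac{2k}n\Big)+\sqrt{\frac{N(\sigma_j)+\log n}k}\bigg)\bigg\}\Bigg].
\]
The same bound holds for $\E\,W_1(\hat H,H)$, with $b_\sigma$ and $N$ computed from the directions alone.
\end{theorem}

The minimum over $k$ is inside the sum. Each scale has its own tradeoff between bias and variance, and this produces the following rates.

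\begin{theorem}\label{thm:rate}
Under Assumption~\ref{asm:rough},
\begin{align}
\E\,W_1(\hat H,H)&\lesssim(\log n)^2\,n^{-1/\max\{2+1/\zeta,\ D+\kappa/\zeta\}},\label{eq:rateH}\\
\sup_{0<r\le\infty}\E\,W_1(\hat\mu_r,\mu_r)&\lesssim(\log n)^2\,n^{-1/\max\{2+1/\zeta,\ D+1+\kappa/\zeta\}}.\label{eq:rateAll}
\end{align}
\end{theorem}

Take $\kappa=0$, $D=d-1$ and $d\ge2+1/\zeta$. Then~\eqref{eq:rateAll} is $n^{-1/d}$ up to logarithms, the usual rate for $n$ draws from a law on the unit cube. It holds whether the sample contains $n$ exceedances of $r$ or none.

In practice the score~\eqref{eq:score} is replaced by a trained network. Only its training loss enters the bound, and the function class need not be restricted.

\begin{proposition}\label{prop:trained}
Let $s$ be a measurable field, possibly depending on the data, with $\|s_t(y)\|\le K/\sqrt t$ for a number $K\ge\sqrt{d+\log n}$. Let
\[
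L_j=\int_{t_j}^{t_{j-1}}\!\!\int\|s_t-\hat s_t\|^2\,p_t^{\nu_j}\,\rmd y\,\rmd t
\]
be its excess training loss on block $j$. Run~\eqref{eq:sde} with $s$ down to noise level $t_J$, and project onto the ball of radius $2$. Then Theorem~\ref{thm:oracle} holds for this sampler, with $K$ in place of $\sqrt{d+\log n}$ and with $\sum_j\sigma_j\E\sqrt{L_j}$ added inside the bracket.
\end{proposition}

When the coordinates have different tails, it is customary to define $H$ after standardizing the margins. Suppose $X$ has continuous marginal distribution functions $F_l$, and let $X^*_l=1/(1-F_l(X_l))$. Define $R=\|X^*\|_\infty$ and $\Theta=X^*/\|X^*\|$. The $F_l$ are unknown, so we replace each $X^*_{il}$ by $n$ divided by the rank of $X_{il}$ in its coordinate, counted from the largest. Ties between the resulting radii are broken arbitrarily.

\begin{theorem}\label{thm:rank}
Suppose this pair $(R,\Theta)$ satisfies Assumption~\ref{asm:rough}. Run the angular sampler on the ranks, with $\log n/(\sigma_j\sqrt k)$ added to $V_{j,k}$. Then~\eqref{eq:rateH} holds with $\polylog(n)$ in place of $(\log n)^2$.
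\end{theorem}

\subsection{Smooth Tails}

Run to zero noise, the angular sampler reweights the observed directions. For a smooth target, early stopping produces new directions and gives convergence in total variation. In this subsection $D=d-1$ and
\begin{equation}\label{eq:eps}
\eps_n=n^{-1/(2+\max\{1/\zeta,\,D/\beta\})}=\max\big\{n^{-\zeta/(2\zeta+1)},\ n^{-\beta/(2\beta+D)}\big\}.
\end{equation}

\begin{theorem}\label{thm:tv}
Suppose Assumption~\ref{asm:smooth} holds with $\beta\le1$. Let $J_0$ be the largest $j$ with $\sigma_j^\beta\ge\eps_n$. For $j\le J_0$ take $\nu_j=\hat H^{(k_j)}$, where $k_j=\lfloor c_0n(\eps_n\sigma_j^{-\beta})^{1/\zeta}\rfloor$ and $c_0>0$ is a sufficiently small constant. Then
\[
\E\,\TV\big(\law(Y_{J_0}/\|Y_{J_0}\|\mid\text{data}),\,H\big)\lesssim\polylog(n)\,\eps_n .
\]
\end{theorem}

For higher smoothness we combine the thresholds inside the score estimator. We expand the angular density in piecewise polynomials and choose a threshold for each resolution by~\eqref{eq:select}. This gives a density $\hat h$. With every $\nu_j$ equal to $\hat h\unif$, the SDE~\eqref{eq:sde} samples from $\hat h$ up to total variation $1/n$.

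\begin{theorem}\label{thm:relative}
Suppose Assumption~\ref{asm:smooth} holds with any $\beta>0$. There are estimators $\hat h,\hat\alpha,\hat\lambda$, using only an upper bound on $\beta$, such that with probability at least $1-C/n$,
\[
\|\hat h-h\|_\infty+|\hat\alpha-\alpha|+|\log(\hat\lambda/\lambda)|\le\bar\eps_n:=\polylog(n)\,\eps_n .
\]
On this event the following statements hold.
\begin{enumerate}
\item[(a)] For every $r\ge1$, \ $\TV\big(\Bet(\hat\alpha,1)\otimes\hat h\unif,\ \mu_r\big)\lesssim\bar\eps_n+q(r)^\zeta$.
\item[(b)] Let $\hat P$ be the measure with polar density $\hat\lambda\hat\alpha\rho^{-\hat\alpha-1}\hat h(\theta)$. There is a constant $r_0$ such that, for all $r'\ge r\ge r_0$ and every Borel set $B\subset\{r\le\|x\|\le r'\}$ of positive volume,
\[
\Big|\log\frac{\hat P(B)}{\P(X\in B)}\Big|\lesssim\bar\eps_n(1+\log r')+q(r)^\zeta .
\]
\end{enumerate}
\end{theorem}

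The term $q(r)^\zeta$ is at most $\eps_n$ once $q(r)\le n^{-1/(2\zeta+1)}$, which happens well inside the range of the data. Part (b) places no condition on the shape of $B$ or on how small its probability is.

\section{Main Results: Minimax Lower Bounds}

In this section $D=d-1$, the index $\alpha$ is fixed, and $A$ exceeds a constant depending on $d$. Let $\mathcal P_1$ and $\mathcal P_2$ be the classes defined by Assumptions~\ref{asm:rough} and~\ref{asm:smooth}.

\subsection{Lower Bound for All Methods}

The output law of a sampler is an estimator, so it suffices to consider estimators.

\begin{theorem}\label{thm:lower}
With infima over all estimators, possibly randomized,
\begin{align*}
\inf_{\tilde H}\sup_{\mathcal P_1}\E\,W_1(\tilde H,H)&\gtrsim n^{-1/\max\{2+1/\zeta,\ D+\kappa/\zeta\}},\\
\sup_{0<r\le\infty}\inf_{\tilde\mu}\sup_{\mathcal P_1}\E\,W_1(\tilde\mu,\mu_r)&\gtrsim n^{-1/\max\{2+1/\zeta,\ D+1+\kappa/\zeta\}},\\
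\inf_{\tilde H}\sup_{\mathcal P_2}\E\,\TV(\tilde H,H)&\gtrsim\eps_n .
\end{align*}
\end{theorem}

\subsection{Lower Bound for Single-Threshold Methods}

A \emph{single-threshold method} is a family of estimators $\tilde H_1,\dots,\tilde H_n$. The estimator $\tilde H_k$ may depend in any way on the unordered directions of the $k$ largest observations, on the threshold $R_{(k+1)}$, and on independent randomness. We set $R_{(n+1)}=1$. This covers empirical measures, kernel smoothers and generative networks trained on those directions. We let an oracle that knows $H$ choose $k$ after seeing the data.

\begin{theorem}\label{thm:pot}
Every single-threshold method satisfies
\[
\sup_{\mathcal P_1}\E\min_kW_1(\tilde H_k,H)\ge\frac{n^{-1/(D+1/\zeta)}}{\polylog(n)},\qquad
\sup_{\mathcal P_2}\E\min_k\TV(\tilde H_k,H)\ge\frac{n^{-1/(2+D/\beta+1/\zeta)}}{\polylog(n)} .
\]
\end{theorem}

In total variation there is a polynomial gap to the minimax rate for all $d,\beta,\zeta$. In $W_1$ there is one whenever $D\ge3$ and $\kappa<1$. For example, with $d=7$, $\zeta=1/4$ and $\kappa=0$, our sampler needs about $\eps^{-6}$ observations, and a single threshold needs at least about $\eps^{-10}$. The gap between the two bounds closes at $\kappa=1$, where the bias may consist entirely of small displacements.

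\subsection{Construction of Least Favorable Distributions}\label{sec:construction}

For $\sigma\in(0,1]$, place $M\asymp\sigma^{-D}$ disjoint caps of radius $\asymp\sigma$ in a hemisphere. On them put rotated copies $\psi_1,\dots,\psi_M$ of a rescaled smooth bump that is odd under a reflection. Then
\begin{equation}\label{eq:bumps}
|\psi_i|\le1,\quad\int\psi_i\,\rmd\unif=0,\quad\int\psi_i^2\,\rmd\unif\asymp\sigma^D,\quad\Big\|\sum_i\omega_i\psi_i\Big\|_{C^s}\lesssim_s\sigma^{-s}
\end{equation}
for all signs $\omega_i$ and all $s>0$. We call $a\sum_i\omega_i\psi_i$ a \emph{pattern} of scale $\sigma$ and amplitude $a$.

Let $g$ and $f$ be patterns on opposite hemispheres, with parameters $(\sigma,a,M)$ and $(\sigma',a',M')$, where $a,a'\le1/4$. Fix $q_*\in(0,1]$ and put $w=\mathbf 1_{[0,1/2]}-\mathbf 1_{(1/2,1]}$. Let $U=R^{-\alpha}$ be uniform on $(0,1)$. Given $U=u$, let $\Theta$ have density
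\begin{equation}\label{eq:hyp}
1+f+w(u/q_*)\,g .
\end{equation}
The angular density is $h=1+f+g$. Since $\int w=0$, pooling the directions with $U<u$ erases $g$ exactly, for every $u\ge q_*$. A low threshold therefore cannot see $g$. A high threshold leaves too few observations to resolve a fine pattern $f$.

\section{Proof Sketch}\label{sec:sketch}

The upper bound rests on a deterministic inequality. It allows the training measures to be inconsistent with one another.

\begin{lemma}\label{lem:stability}
Let $\mu,\nu_0,\dots,\nu_J$ be probability measures on the ball of radius $2$ in $\R^m$. Suppose the $\nu_j$ have the same finite support and all their atoms have mass at least $n^{-3}$. Then, with an absolute constant $C$,
\[
W_1(\law(Z_J),\mu)\le C\sqrt{m+\log n}\,\Big(\frac1n+\sum_{j=0}^J\sigma_j\TV_{\sigma_j}(\nu_j,\mu)\Big).
\]
\end{lemma}

To see why, couple the sampler with the exact reverse process. They first separate in block $j$ with probability at most $2\TV_{\sigma_j}(\nu_j,\mu)$. After that, neither moves by much more than $\sigma_j$. A biased training set used at low noise cannot undo the allocation of mass made at high noise.

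Now take $\kappa=0$, and train on the largest fraction $u$ of the data at scale $\sigma$. This scale contributes about
\[
\underbrace{\sigma u^\zeta}_{\text{threshold bias}}+\underbrace{\sigma^{1-D/2}(nu)^{-1/2}}_{\text{estimation error}} .
\]
For accuracy $\eps$ we can afford $u=(\eps/\sigma)^{1/\zeta}$. The estimation error is then a power of $\sigma$, so it is largest at an endpoint of $[\eps,1]$. At $\sigma=1$ the data are scarce but the problem is essentially parametric, and we need $n\ge\eps^{-2-1/\zeta}$. At $\sigma=\eps$ the full dimension appears but all the data can be used, and we need $n\ge\eps^{-D}$. No scale requires more than these two.

\section{Discussion}

Under regular variation, the scarcity of extremes need not compound the curse of dimensionality. The largest observations determine the coarse allocation of mass, and moderate observations supply the detail. A diffusion model can combine the two because it fits a separate score at each scale. This is a data-dependent schedule of the kind suggested in~\cite{yu}. Our assumptions and losses differ from theirs, and we do not address the optimal global rate over their Sobolev class.

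Several questions remain. We have not optimized the logarithms, although some price for adapting to $\zeta$ is unavoidable already for the tail index~\cite{carpentier}. Theorem~\ref{thm:rank} is an upper bound only, since our least favorable laws do not have standardized margins. For $\beta>1$ we use a higher-order estimator, and we do not know how far the plain denoising minimizer of Theorem~\ref{thm:tv} remains optimal.

\appendix
\section{Appendix}

\subsection{Auxiliary Lemmas for the Upper Bounds}

\begin{lemma}\label{lem:select}
Suppose $\varrho(x_k,x)\le V_k+b_k$ for all $k$, where $b_k\ge0$ is nondecreasing. Then the rule~\eqref{eq:select} satisfies $\varrho(x_{\hat k},x)\le3\min_k(V_k+b_k)$.
\end{lemma}

\begin{proof}
Fix $k$. The triangle inequality gives $\Gamma_k\le2b_k$, so $\Gamma_{\hat k}+V_{\hat k}\le2b_k+V_k$. If $\hat k\le k$, then $\varrho(x_{\hat k},x)\le V_{\hat k}+b_k\le V_k+3b_k$. If $\hat k>k$, then
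\[
\varrho(x_{\hat k},x)\le(\Gamma_{\hat k}+V_{\hat k}+V_k)+(V_k+b_k)\le3(V_k+b_k).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:good}
Given $(\tau_k,N_k)$, the measure $\hat\mu^{(k)}$ is distributed as the empirical measure of $N_k$ independent draws from $\mu_{\tau_k}$. With probability at least $1-2/n$, for all $k\in\K$ and $0\le j\le J$,
\begin{equation}\label{eq:good}
q(R_{(k+1)})\le2k/n,\qquad\TV_{\sigma_j}(\hat\mu^{(k)},\mu_{\tau_k})\le V_{j,k}.
\end{equation}
Moreover $\hat v_{j,k}\le\sqrt{eN(\sigma_j)/k}$ almost surely. The same statements hold for the directions alone.
\end{lemma}

\begin{proof}
Given $R_{(k+1)}=\tau$, the $k$ larger observations form an independent sample from $\law(X\mid R>\tau)$. Given the number of exceedances of $r$, these form an independent sample from $\law(X\mid R>r)$. The event $\{N_k>k\}=\{R_{(k+1)}>r\}$ is determined by either conditioning, and the first claim follows.

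The variables $q(R_i)$ are uniform. Chernoff's bound gives
\[
\P\big(q(R_{(k+1)})>2k/n\big)=\P\big(\mathrm{Bin}(n,2k/n)\le k\big)\le e^{-k/4},
\]
and these terms sum to at most $1/n$ over $\K$.

Condition on $(\tau_k,N_k)$, and let $\xi=\TV_{\sigma_j}(\hat\mu^{(k)},\mu_{\tau_k})$. Symmetrization with independent signs $\epsilon_i$, followed by Jensen's inequality, gives
\[
\E\xi\le\E\Big\|\frac1{N_k}\sum_i\epsilon_i\varphi_{t_j}(\cdot-z_i)\Big\|_{L^1}\le\E\hat v_{j,k}.
\]
Changing one point changes each of $\xi$ and $\hat v_{j,k}$ by at most $1/N_k$. By McDiarmid's inequality, $\P(\xi-\hat v_{j,k}>x)\le e^{-N_kx^2/2}$. Hence $\P(\xi>V_{j,k})\le n^{-3}$, and a union bound proves~\eqref{eq:good}.

Finally, divide the points into $N(\sigma_j)$ groups, each within distance $\sigma_j$ of a center. For a group $G$ with center $c$, Cauchy--Schwarz gives
\[
\int\Big(\sum_{i\in G}\varphi_{t_j}(y-z_i)^2\Big)^{1/2}\rmd y\le\Big(\sum_{i\in G}\int\frac{\varphi_{t_j}(y-z_i)^2}{\varphi_{t_j}(y-c)}\,\rmd y\Big)^{1/2}\le\sqrt{e|G|},
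\]
because the inner integral equals $\exp(\|z_i-c\|^2/t_j)$. Sum over the groups, using subadditivity of the square root and $\sum_G\sqrt{|G|}\le\sqrt{N(\sigma_j)N_k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
All constants in this proof are absolute. Put $\Lambda=\sqrt{m+\log n}$.

\medskip\noindent\textbf{Step 1: One block.}
For any $\nu$, the measure $p^\nu_{t_{j-1}}\otimes Q_j^\nu$ is the law of $(Z+B_{t_{j-1}},Z+B_{t_j})$. It is obtained from its second marginal by a forward kernel that does not depend on $\nu$. The joint laws for $\nu$ and $\mu$ are therefore at distance $\TV_{\sigma_j}(\nu,\mu)$, and their first marginals are at most this far apart. By the triangle inequality,
\begin{equation}\label{eq:block}
\int\TV\big(Q_j^\nu(y,\cdot),Q_j^\mu(y,\cdot)\big)\,p^\mu_{t_{j-1}}(y)\,\rmd y
=\TV\big(p^\mu_{t_{j-1}}\otimes Q_j^\nu,\ p^\mu_{t_{j-1}}\otimes Q_j^\mu\big)\le2\TV_{\sigma_j}(\nu,\mu).
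\end{equation}

\noindent\textbf{Step 2: Coupling.}
Let $Z^*\sim\mu$ and $Y_j^*=Z^*+B_{t_j}$. This is a Markov chain with transitions $Q_j^\mu$. Couple $Y_{-1}$ and $Y^*_{-1}$ maximally, and couple the transitions maximally for as long as the chains agree. Then adjoin $Z^*$ and the variables $Z_j,G_j$ according to their conditional laws given the respective chains. Let $I$ be the first index at which the chains differ, with $I=\infty$ if there is none. By~\eqref{eq:block} and the choice $T=n^2$,
\begin{equation}\label{eq:split}
\P(I=-1)\le1/n,\qquad\P(I=j)\le2\TV_{\sigma_j}(\nu_j,\mu)\quad(0\le j\le J).
\end{equation}

\noindent\textbf{Step 3: Displacement.}
For $j\ge1$, the point $Z_{j-1}$ has $\nu_j$-mass at least $n^{-3}$. Bound the normalizing constant in the draw of $Z_j$ from below by the term at $Z_{j-1}$. This shows that, with conditional probability at least $1-n^{-2}$,
\[
\|Y_{j-1}-Z_j\|^2\le\|Y_{j-1}-Z_{j-1}\|^2+10\,t_{j-1}\log n .
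\]
Outside an event of probability $C/n$, this holds for all $j\ge1$, and also $\|G_j\|\le C\Lambda$ for $j\ge-1$ and $\|Y_j^*-Z^*\|\le C\Lambda\sigma_j$ for $j\ge0$. We work outside that event.

Put $a_j=\|Y_j-Z_j\|/\sigma_j$. By~\eqref{eq:chain}, $a_0\le C\Lambda$ and $a_j\le a_{j-1}/2+C\Lambda$. Hence $a_j\le C\Lambda$ for all $j$, and $\|Z_j-Z_{j-1}\|\le C\Lambda\sigma_j$. Summing a geometric series gives
\begin{equation}\label{eq:disp}
\|Z_J-Y_j\|\le C\Lambda\sigma_j\qquad(0\le j\le J).
\end{equation}

If $I=j\ge1$, then $Y_{j-1}=Y^*_{j-1}$, so $\|Z_J-Z^*\|\le C\Lambda\sigma_j$. If $I=\infty$, this distance is at most $C\Lambda\sigma_J\le C\Lambda/n$. In all other cases, including the exceptional event, it is at most $4$. Take expectations and use~\eqref{eq:split}.
\end{proof}

\subsection{Proofs for General Tails}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Work on the event~\eqref{eq:good}. For each $k$, either $\tau_k=r$ or $q(\tau_k)\le2k/n$. In both cases
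\[
\TV_{\sigma_j}(\hat\mu^{(k)},\mu_r)\le V_{j,k}+b_{\sigma_j}(2k/n),
\]
and the last term is nondecreasing in $k$. Lemma~\ref{lem:select} and~\eqref{eq:nu} give
\[
\TV_{\sigma_j}(\nu_j,\mu_r)\le\frac1n+3\min_{k\in\K}\big(V_{j,k}+b_{\sigma_j}(2k/n)\big).
\]
The left side is also at most $1$. Insert the bound on $\hat v_{j,k}$ from Lemma~\ref{lem:good}, and apply Lemma~\ref{lem:stability} given the data. The complementary event contributes at most $8/n$. The proof for $\hat H$ is the same.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $D_*=D$ for~\eqref{eq:rateH} and $D_*=D+1$ for~\eqref{eq:rateAll}, so that $N(\sigma)\lesssim\sigma^{-D_*}$. Put $\eps=n^{-1/\max\{2+1/\zeta,\,D_*+\kappa/\zeta\}}$. Comparing $\mu_\tau$ and $\mu_r$ with $\mu_\infty$ by~\eqref{eq:smoothTV} gives $b_\sigma(u)\le2A\sigma^{-\kappa}u^\zeta$, uniformly in $r$.

The scales $\sigma_j\le\eps$ contribute at most $2\eps$ to the sum in Theorem~\ref{thm:oracle}. For $\sigma\in[\eps,1]$ take
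\[
u=(\eps\sigma^{\kappa-1})^{1/\zeta}\le1,\qquad k=\lfloor nu/2\rfloor .
\]
Since $nu\ge n\eps^{1/\zeta}\ge\eps^{-2}$, we have $k\in\K$. The bias satisfies $\sigma b_\sigma(2k/n)\le2A\eps$. The quantity $\sigma^{2-D_*}/(nu)$ is a multiple of a power of $\sigma$, so it is bounded by its values at $\sigma=1$ and $\sigma=\eps$:
\[
\frac{\sigma^{2-D_*}}{nu}\le\max\Big\{\frac{\eps^{-1/\zeta}}n,\ \frac{\eps^{2-D_*-\kappa/\zeta}}n\Big\}\le\eps^2 .
\]
Each of the $O(\log n)$ scales therefore contributes $O(\eps\sqrt{\log n})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trained}]
Condition on the data. The drift is bounded on $[t_J,T]$, so the SDE has a unique weak solution. Let $Q_j^s$ be its transition across block $j$. Start this process and the exact reverse process of $\nu_j$ from $p^{\nu_j}_{t_{j-1}}$. By Girsanov's theorem, the relative entropy of the exact path law on the block with respect to the other is $L_j/2$. Pinsker's inequality gives
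\[
\TV\big(p^{\nu_j}_{t_{j-1}}\otimes Q_j^{\nu_j},\ p^{\nu_j}_{t_{j-1}}\otimes Q_j^s\big)\le\tfrac12\sqrt{L_j}.
\]
Adding this term in the triangle inequality for~\eqref{eq:block}, we obtain~\eqref{eq:split} with an extra $\frac12\sqrt{L_j}$. Between the levels $t_j$ and $t_J$, the drift moves the state by at most $2K\sigma_j$. The Brownian increments are at most $CK\sigma_j$ for all $j$, except with probability $C/n$. This replaces~\eqref{eq:disp}. The final projection does not increase the distance to $Z^*$, and it bounds that distance by $4$. The rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
The preceding proofs use only the joint law of $(R,\Theta)$, so they apply to the standardized data. Let $\hat H^{(k)}$ be computed from these unobserved data, and $\check H^{(k)}$ from the ranks. We claim that, with probability at least $1-1/n$,
\begin{equation}\label{eq:rank}
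w_k:=W_1(\check H^{(k)},\hat H^{(k)})\lesssim\sqrt{\log n/k}\qquad\text{for all }k\in\K .
\end{equation}

Let $U_{il}=1/X^*_{il}$, let $\check U_{il}$ be the rank divided by $n$, and put $m_i=\min_lU_{il}$ and $\check m_i=\min_l\check U_{il}$. Each $m_i$ has density at most $d$, and $u\le\P(m_i\le u)\le du$ for $u\in[0,1]$. The relative Vapnik--Chervonenkis inequality~\cite[Theorem~5.1]{bbl} implies that a real sample satisfies
\[
\big|\sqrt{P_n(I)}-\sqrt{P(I)}\big|\le\delta:=C\sqrt{\log n/n}\qquad\text{for all intervals }I,
\]
with probability at least $1-n^{-2}$. Apply this to each coordinate and to the $m_i$. We obtain
\[
\Big|\sqrt{\check U_{il}}-\sqrt{U_{il}}\Big|\le\delta,\qquad\big|\sqrt{\check m_i}-\sqrt{m_i}\big|\le\delta,\qquad
\sqrt{m_{(i)}}-\delta\le\sqrt{i/n}\le\sqrt{d\,m_{(i)}}+\delta,
\]
where $m_{(i)}$ is the $i$th smallest value.

An observation that belongs to exactly one of the two top-$k$ sets has $|\sqrt{m_i}-\sqrt{m_{(k)}}|\le2\delta$. This confines $m_i$ to an interval of length $O(\delta\sqrt{k/n})$, which contains $O(\sqrt{k\log n})$ observations.

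For the observation with value $m_{(i)}$, passing to ranks changes every coordinate by a factor $1+O(\delta/\sqrt{m_{(i)}})$, provided $\sqrt{m_{(i)}}\ge2\delta$. In all cases its direction moves by at most $C\min\{1,\delta/\sqrt{m_{(i)}}\}\lesssim\sqrt{\log n/i}$. These displacements sum to $O(\sqrt{k\log n})$ over $i\le k$. This proves~\eqref{eq:rank}.

Match the two sets of directions optimally. We have $\|\varphi_{t_j}(\cdot-z)-\varphi_{t_j}(\cdot-z')\|_{L^1}\le\|z-z'\|/\sigma_j$, and the $\ell^2$ norm is $1$-Lipschitz for the $\ell^1$ norm. Hence passing to ranks changes $\hat v_{j,k}$ by at most $w_k/\sigma_j$. It also moves the candidate by at most $w_k/\sigma_j$ in $\TV_{\sigma_j}$. For large $n$ the added margin exceeds $2w_k/\sigma_j$, so Lemma~\ref{lem:select} applies as before. Scale $j$ now contributes an additional $O(\log n/\sqrt k)$. This is $O(\eps\log n)$ for the choice of $k$ in the proof of Theorem~\ref{thm:rate}.
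\end{proof}

\subsection{Proofs for Smooth Tails}

Under Assumption~\ref{asm:smooth}, put $\bar e_r=r^\alpha\int_r^\infty\alpha\rho^{-\alpha-1}e_\rho\,\rmd\rho$ and $c_r=1+\int\bar e_r\,\rmd\unif$ for $r\ge1$. Then $\|\bar e_r\|_{C^\beta}\le Ar^{-\alpha\zeta}$ and $q(r)=\lambda r^{-\alpha}c_r$. The measures $H_r$ and $\mu_r$ have densities
\[
h_r=\frac{h+\bar e_r}{c_r}\qquad\text{and}\qquad\alpha v^{\alpha-1}\,\frac{h(\theta)+e_{r/v}(\theta)}{c_r}.
\]
We have $c_r\ge1/2$ for large $r$. Since $q$ is monotone, it follows that $c_r\asymp1$ for all $r\ge1$. Thus $q(r)\asymp r^{-\alpha}$ and
\begin{equation}\label{eq:hall}
\|h_r-h\|_{C^\beta}+\TV(\mu_r,\mu_\infty)+|\log c_r|\lesssim q(r)^\zeta .
\end{equation}
For $j$ with $\sigma_j^\beta\ge\eps_n$, let $u_j=(\eps_n\sigma_j^{-\beta})^{1/\zeta}\le1$. Checking the endpoints $\sigma=1$ and $\sigma=\eps_n^{1/\beta}$ as before gives
\begin{equation}\label{eq:endpoints}
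\frac{\sigma_j^{-D}}{nu_j}\le\frac{\max\{\eps_n^{-1/\zeta},\ \eps_n^{-D/\beta}\}}n=\eps_n^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Work on the event~\eqref{eq:good}. Fix $j\le J_0$, and write $\tau=\tau_{k_j}$ and $\phi=h_\tau/h$. By~\eqref{eq:hall}, for small $c_0$ we have $\phi\ge1/2$ and $|\phi(z)-\phi(z')|\lesssim u_j^\zeta\|z-z'\|^\beta$. Let $\|Q-Q'\|_j$ denote the total variation distance between two kernels, averaged over $p^H_{t_{j-1}}$.

Since $H\le2H_\tau$, inequalities~\eqref{eq:block} and~\eqref{eq:endpoints} and Lemma~\ref{lem:good} give
\[
\|Q_j^{\nu_j}-Q_j^{H_\tau}\|_j\le4V_{j,k_j}\lesssim\eps_n\sqrt{\log n}.
\]

Next, let $Z\sim H$ and $Y=Z+B_{t_{j-1}}$, and let $Z'$ be a conditionally independent copy of $Z$ given $Y$. The posterior under $H_\tau$ is the posterior under $H$ reweighted by $\phi$. Their distance is therefore
\[
\frac{\E\big[\,|\phi(Z)-\E[\phi(Z)\mid Y]|\ \big|\ Y\big]}{2\,\E[\phi(Z)\mid Y]}\le\E\big[\,|\phi(Z)-\phi(Z')|\ \big|\ Y\big].
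\]
Both kernels consist of a posterior draw followed by the same Gaussian step. Hence
\[
\|Q_j^{H_\tau}-Q_j^H\|_j\lesssim u_j^\zeta\,\E\|Z-Z'\|^\beta\lesssim u_j^\zeta\sigma_j^\beta=\eps_n .
\]
For $j\ge1$ we used that $Y-Z$ and $Y-Z'$ both have the law of $B_{t_{j-1}}$, and for $j=0$ that $\|Z-Z'\|\le2$. The coupling in Step~2 of Lemma~\ref{lem:stability} now shows that the law of $Y_{J_0}$ is within $\polylog(n)\eps_n$ of $p^H_{t_{J_0}}$ in total variation.

It remains to project. Write $\pi(y)=y/\|y\|$ and $\sigma=\sigma_{J_0}$, and let $G$ be standard Gaussian. The kernel $\theta\mapsto\law(\pi(\theta+\sigma G))$ commutes with orthogonal maps, so its density is symmetric. The projection of $p^H_{t_{J_0}}$ therefore has density $\theta\mapsto\E\,h(\pi(\theta+\sigma G))$. Since $\|\pi(\theta+\sigma G)-\theta\|\le2\sigma\|G\|$, this differs from $h$ by $O(\sigma^\beta)=O(\eps_n)$.
\end{proof}

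\begin{proof}[Proof of Theorem~\ref{thm:relative}]
We use the conditional independence and the bound $q(R_{(k+1)})\le2k/n$ from Lemma~\ref{lem:good}, with $r=\infty$. Each concentration bound below holds for all indices at once with probability $1-O(1/n)$.

\medskip\noindent\textbf{Step 1: The angular density.}
Project the sphere radially onto the faces of $[-1,1]^d$, and divide each face into $2^{jD}$ equal cubes. Fix an integer $\ell\ge\beta$. Let $\Pi_j$ be the orthogonal projection in $L^2(\unif)$ onto the functions that, on each cell, are polynomials of degree at most $\ell$ in the face coordinates.

In these coordinates $\unif$ has a density bounded above and below. The range of $\Pi_j$ thus has an orthonormal basis with $O(1)$ functions supported on each cell, all bounded by $C\sigma_j^{-D/2}$. Consequently $\Pi_j$ extends to measures and is uniformly bounded on $L^\infty$. Taylor's formula gives $\|F-\Pi_jF\|_\infty\lesssim\sigma_j^\beta\|F\|_{C^\beta}$. With $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$, we get $\|\Delta_jF\|_\infty\lesssim\sigma_j^\beta\|F\|_{C^\beta}$.

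For each $j$ with $2^{jD}\le n$, apply~\eqref{eq:select} in the supremum norm to the ordered set $\K\cup\{\infty\}$, with
\[
x_k=\Delta_j\hat H^{(k)},\quad V_k=(\log n)^2\Big(\sqrt{\sigma_j^{-D}/k}+\sigma_j^{-D}/k\Big),\qquad x_\infty=0,\quad V_\infty=0 .
\]
Let $\tilde h$ be the sum over $j$ of the selected candidates.

The densities $h_r$ are uniformly bounded. By Bernstein's inequality, each empirical basis coefficient at level $j$ deviates from its conditional mean by at most $C(\sqrt{\log n/k}+\sigma_j^{-D/2}\log n/k)$. Hence $\|x_k-\Delta_jh_{\tau_k}\|_\infty\le V_k$. By~\eqref{eq:hall}, Lemma~\ref{lem:select} applies with target $\Delta_jh$ and with
\[
b_k=C\sigma_j^\beta(k/n)^\zeta,\qquad b_\infty=C\sigma_j^\beta .
\]
If $\sigma_j^\beta<\eps_n$, compare with $k=\infty$. Otherwise compare with $k=\lfloor nu_j/2\rfloor$ and use~\eqref{eq:endpoints}. Each level has error $O(\eps_n\log^2n)$, and the omitted levels contribute $O(n^{-\beta/D})$. Thus $\|\tilde h-h\|_\infty\lesssim\eps_n\log^3n$. The same bound holds for $\hat h=\tilde h_+/\int\tilde h_+\,\rmd\unif$, where we set $\hat h=1$ if the denominator vanishes.

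\medskip\noindent\textbf{Step 2: The tail index.}
Apply~\eqref{eq:select} to $x_k=k^{-1}\sum_{i\le k}R_{(k+1)}/R_{(i)}$ with $V_k=\sqrt{2\log n/k}$. The target is $\alpha/(1+\alpha)$, the mean of $\Bet(\alpha,1)$. Hoeffding's inequality and~\eqref{eq:hall} verify the hypothesis of Lemma~\ref{lem:select} with $b_k=C(k/n)^\zeta$. Compare with $k\asymp n^{2\zeta/(2\zeta+1)}$. The estimator $\hat\alpha=x_{\hat k}/(1-x_{\hat k})$ then satisfies $|\hat\alpha-\alpha|\lesssim\eps_n\sqrt{\log n}$.

\medskip\noindent\textbf{Step 3: The scale.}
Apply~\eqref{eq:select} to $x_k=\log(k/n)+\hat\alpha\log\tau_k$ with $V_k=\log n/\sqrt k$, and put $\hat\lambda=\exp x_{\hat k}$. We have
\[
x_k-\log\lambda=\log\frac k{n\,q(\tau_k)}+\log c_{\tau_k}+(\hat\alpha-\alpha)\log\tau_k .
\]
By Chernoff's bound, the first term is $O(\sqrt{\log n/k})$ for $k\in\K$. In particular $\log\tau_k\lesssim\log n$. Lemma~\ref{lem:select} applies with $b_k=C(k/n)^\zeta+C|\hat\alpha-\alpha|\log n$, and it gives $|\log(\hat\lambda/\lambda)|\lesssim\eps_n\log^{3/2}n$.

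\medskip\noindent\textbf{Step 4: Consequences.}
Part (a) follows from~\eqref{eq:hall} and $\TV(\Bet(\hat\alpha,1),\Bet(\alpha,1))\le|\log(\hat\alpha/\alpha)|$. For (b), choose $r_0$ so that $|e_\rho|\le h/2$ for $\rho\ge r_0$. The logarithm of the ratio of the two polar densities is
\[
\log\frac{\hat\lambda\hat\alpha}{\lambda\alpha}-(\hat\alpha-\alpha)\log\rho+\log\frac{\hat h}h-\log\Big(1+\frac{e_\rho}h\Big).
\]
For $r\le\rho\le r'$ this is $O(\bar\eps_n(1+\log r')+q(r)^\zeta)$. A uniform bound on the ratio of the densities passes to their integrals over $B$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

Below, $c>0$ is a sufficiently small constant.

\paragraph{Membership.}
The law~\eqref{eq:hyp} satisfies
\begin{equation}\label{eq:member}
\text{Assumption~\ref{asm:rough} if }\ a\sigma^\kappa\le cq_*^\zeta,\qquad
\text{Assumption~\ref{asm:smooth} if }\ a\le cq_*^\zeta\sigma^\beta\ \text{ and }\ a'\le c(\sigma')^\beta .
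\end{equation}
To check the first claim, note that for $r\ge1$ the first marginal of $\mu_r$ is exactly $\Bet(\alpha,1)$. If $q(r)\le q_*/2$, then $\mu_r=\mu_\infty$. Otherwise, given the first coordinate, the two angular densities differ by a multiple of $g$ with coefficient at most $2$ in absolute value. Since $g$ integrates to zero on each cap, the two laws can be coupled by moving mass $O(a)$ within caps. Thus $\T_\kappa(\mu_r,\mu_\infty)\lesssim a\sigma^\kappa$, which suffices because $q(r)>q_*/2$. For $r<1$ we have $q(r)=1$, and the condition holds for $A\ge3$.

For the second claim, take $\lambda=1$ and $e_\rho=(w(\rho^{-\alpha}/q_*)-1)g$. This vanishes when $\rho^{-\alpha}\le q_*/2$, and~\eqref{eq:bumps} bounds it otherwise. The same display bounds $\|h\|_{C^\beta}$, and $h\ge3/4$.

\paragraph{Reduction to guessing signs.}
Give all signs independent uniform priors. Say that an estimate $\tilde H$ \emph{recovers} a pattern with parameters $(\sigma,a,M)$ if the sign of $\int\psi_i\,\rmd\tilde H$ differs from $\omega_i$ for fewer than $M/4$ indices, with zero counted as positive. We use three facts.
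\begin{enumerate}
\item[(F1)] If $\tilde H$ does not recover the pattern, then $\T_\iota(\tilde H,H)\gtrsim a\sigma^\iota$ for $\iota\in\{0,1\}$. Indeed, $\int\psi_i\,\rmd H=a\omega_i\int\psi_i^2\,\rmd\unif$, so $\sum_i|\int\psi_i\,\rmd(\tilde H-H)|\gtrsim a$. This sum is the integral against $\tilde H-H$ of a function $\sum_i\pm\psi_i$, which is bounded by $1$ and is $C/\sigma$-Lipschitz.
\item[(F2)] An estimate that is independent of the signs recovers them with probability at most $e^{-M/8}$, by Hoeffding's inequality.
\item[(F3)] Suppose that, for every choice of signs, the law of the data used has a likelihood ratio with second moment at most $e^{M/16}$ under one fixed reference law. By Cauchy--Schwarz and (F2), the probability of recovery is at most $(e^{M/16}e^{-M/8})^{1/2}=e^{-M/32}$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $f=0$, and use the law with $g=0$ as the reference. The likelihood ratio of the sample has second moment at most $(1+q_*a^2)^n\le\exp(nq_*a^2)$. If $nq_*a^2\le M/16$, then (F1) and (F3) show that the Bayes risk in $\T_\iota$ is $\gtrsim a\sigma^\iota$. Each row below satisfies this condition and~\eqref{eq:member}.
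\[
\begin{array}{lllll}
\text{class}&\sigma&q_*&a&\text{risk}\\\hline
\mathcal P_1,\mathcal P_2\quad&1&n^{-1/(2\zeta+1)}\quad&cq_*^\zeta\quad&n^{-\zeta/(2\zeta+1)}\ \text{in }W_1\text{ and }\TV\\
\mathcal P_1&n^{-1/(D+\kappa/\zeta)}\quad&\sigma^{\kappa/\zeta}&c&n^{-1/(D+\kappa/\zeta)}\ \text{in }W_1\\
\mathcal P_2&n^{-1/(2\beta+D)}&1&c\sigma^\beta&n^{-\beta/(2\beta+D)}\ \text{in }\TV
\end{array}
\]
This proves the first and third bounds.

For the second bound, the first row with $r=\infty$ gives $n^{-\zeta/(2\zeta+1)}$. For the other term, set $\sigma=n^{-1/(D+1+\kappa/\zeta)}$, $q_*=\sigma^{\kappa/\zeta}$, $a=c$ and $r=q_*^{-1/\alpha}$. Take $\asymp1/\sigma$ disjoint translates $\chi_l$ of a smooth bump with height $1$ and width $\asymp\sigma$, all supported in $(1/2,1)$. Replace~\eqref{eq:hyp} by
\[
1+a\sum_{l,i}\omega_{l,i}\,\chi_l(u/q_*)\,\psi_i(\theta).
\]
Now $H=\unif$, and the argument for~\eqref{eq:member} shows that this law belongs to $\mathcal P_1$. Under $\mu_r$ we have $U/q_*=v^\alpha$. The functions $\chi_l(v^\alpha)\psi_i(\theta)$ have disjoint supports and are $C/\sigma$-Lipschitz. There are $M\asymp\sigma^{-D-1}$ of them, and the $\mu_r$-integral of each has sign $\omega_{l,i}$ and size $\asymp a\sigma^{D+1}$. Thus (F1)--(F3) hold for $\mu_r$ with these test functions. Since $nq_*a^2=c^2\sigma^{-D-1}\le M/16$, the risk is $\gtrsim\sigma$.
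\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pot}]
For $\mathcal P_1$ put $\iota=1$ and $\beta=0$. For $\mathcal P_2$ put $\iota=0$. Define $\eta$ by
\[
n\,\eta^{1/\zeta+(2\beta+D)/(\beta+\iota)}=1,
\]
so that $\eta$ is the claimed rate. In~\eqref{eq:hyp} take
\[
q_*=\eta^{1/\zeta},\qquad\sigma=(\log n)^{-2/D},\quad a=c\eta\sigma^\beta,\qquad\sigma'=\eta^{1/(\beta+\iota)},\quad a'=c(\sigma')^\beta .
\]
These choices satisfy~\eqref{eq:member}. We have $M\asymp\log^2n$, while $M'$ and $nq_*=(\sigma')^{-2\beta-D}$ grow as powers of $n$. Let $k_0=\lceil2nq_*\rceil$.

\medskip\noindent\textbf{High thresholds.}
For $k<k_0$, condition on all the radii and on $g$. The top $k$ directions are then independent. Use their law with $f=0$ as the reference. Since $f$ and $g$ have disjoint supports, the likelihood ratio has second moment at most $\exp(k_0(a')^2)\le\exp(M'/16)$. By (F3), $\tilde H_k$ recovers $f$ with probability at most $e^{-M'/32}$.

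\medskip\noindent\textbf{Low thresholds.}
For $k\ge k_0$, Chernoff's bound shows that $q(R_{(k+1)})\ge q_*$ except with probability $e^{-nq_*/3}$. Given $q(R_{(k+1)})=u\ge q_*$, the unordered top $k$ directions form an independent sample with density
\[
\frac1u\int_0^u\big(1+f+w(y/q_*)g\big)\,\rmd y=1+f .
\]
The law of the threshold does not depend on the signs either. On this event, $\tilde H_k$ is therefore conditionally independent of the signs of $g$. By (F2), it recovers $g$ with probability at most $e^{-M/8}+e^{-nq_*/3}$.

\medskip
All these probabilities are $o(1/n)$. With probability at least $1/2$, every one of $\tilde H_1,\dots,\tilde H_n$ thus fails to recover at least one of the two patterns. By (F1), on this event
\[
\min_k\T_\iota(\tilde H_k,H)\gtrsim\min\{a\sigma^\iota,\ a'(\sigma')^\iota\}\gtrsim\eta\,(\log n)^{-2(\beta+\iota)/D}.
\]
The supremum over the class is at least the average over the prior, which completes the proof.
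\end{proof}

\end{document}
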